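\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KG}{\mathrm{KG}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Which Utilities Make the Decoupled Knowledge Gradient Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency of the Decoupled Knowledge Gradient}
\institute{}
\maketitle

\begin{abstract}
When expensive objectives can be evaluated one at a time, the cost-weighted multi-objective knowledge gradient (C-MOKG) selects both the next location and the next objective. It is known to be consistent for linear utilities. We extend this guarantee to nonlinear utilities, including augmented Chebyshev scalarizations, with convergence uniform over decision makers. The extension is sharp. For concave Lipschitz utilities satisfying a slope condition, C-MOKG is consistent for all non-degenerate Gaussian process priors with independent objectives if and only if the gain from doubling each objective is unbounded. The threshold is therefore logarithmic growth. If correlated objectives are allowed, a single such utility is consistent for all priors if and only if it is a function of one linear form. With the plain Chebyshev scalarization and a Mat\'ern prior, C-MOKG can miss the whole Pareto set, although its coupled counterpart is consistent.
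\end{abstract}

\section{Introduction}

Multi-objective Bayesian optimization (BO) searches for good trade-offs between expensive objectives, using a Gaussian process (GP) model to decide what to evaluate next. The preferences of the eventual decision maker are often represented by a family of utility functions, or scalarizations. Linear utilities are the easiest to handle, but their maximizers lie on the boundary of the convex hull of the attainable set. Decision makers who prefer other parts of the Pareto front require nonlinear utilities, such as the Chebyshev scalarization and its augmented version \cite{knowles,miettinen}.

In many applications each objective has its own simulator and its own cost. For such \emph{decoupled evaluations}, Buckingham, Rojas Gonzalez and Branke \cite{source} introduced the cost-weighted multi-objective knowledge gradient (C-MOKG). Their main theorem treats linear utilities and objectives drawn from the GP prior. It states that, for each weight vector, the utility of the recommendation converges to the optimum almost surely and in mean. They leave Chebyshev and augmented Chebyshev utilities to future work.

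In this paper we determine how far linearity can be relaxed. We make the following contributions.
\begin{enumerate}
\item We prove consistency for monotone Lipschitz utilities under a growth condition (Theorem~\ref{thm:main}). This contains the theorem of \cite{source} and covers augmented Chebyshev utilities. Convergence is uniform over decision makers. It also holds for quasi-random weights and, without noise, for every fixed objective in the native space of the prior.
\item We show that the growth condition is necessary and sufficient for independent objectives, within a broad class of concave utilities (Theorem~\ref{thm:iff}). For a single utility in this class we also settle the correlated case (Theorem~\ref{thm:corr}).
\item We prove that coupled evaluations of independent objectives need no growth condition when the utilities are concave (Theorem~\ref{thm:coupled}). The threshold is thus caused by decoupling.
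\item We show that plain Chebyshev utilities over the full simplex converge when the reference point is a true utopia point, and can otherwise miss the entire Pareto set (Proposition~\ref{prop:cheb}).
\end{enumerate}

\paragraph{Related Work}
Consistency of the single-objective knowledge gradient was proved by Frazier et al.\ \cite{frazier} for correlated beliefs on finite sets, and by Bect et al.\ \cite{bect} on compact spaces. The proof in \cite{source} follows \cite{bect}: the acquisition function tends to zero, and this forces the limiting covariance to be constant. We keep that outline but replace both steps. The first becomes a deterministic argument, in the spirit of the analysis of expected improvement in \cite{vazquez}. The second can no longer use the fact that a linear utility has a Gaussian one-step update.

For coupled evaluations, Stange and Ginsbourger \cite{stange} extend \cite{bect} to vector-valued GPs and apply it to excursion sets. Astudillo and Frazier \cite{composite} prove consistency of expected improvement for a nonlinear function of a fully observed vector. For decoupled evaluations, the hypervolume knowledge gradient \cite{daulton} is an alternative to C-MOKG. Renganathan and Bachman \cite{renganathan} prove consistency of a decoupled Thompson sampling method, assuming that every objective is evaluated on a dense set.

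The danger that myopic decoupled rules stall is known from constrained BO. Gelbart et al.\ \cite{gelbart} describe a chicken-and-egg pathology, in which improvement requires good news about two functions at once. Lin et al.\ \cite{lin} discuss it for the knowledge gradient. Our Chebyshev counterexample is a rigorous instance of this idea. The obstruction in Theorem~\ref{thm:iff} is different, and occurs even for additive, strictly increasing, unbounded utilities. We know of no earlier characterization of the utilities for which a knowledge gradient is consistent.

\section{Problem definition}

Let $\X\subset\R^D$ be compact and let $f:\X\to\R^M$ be continuous. Evaluating objective $m\in[M]=\{1,\dots,M\}$ at $x$ costs $c_m>0$ and returns $f_m(x)$ plus independent $\mathcal N(0,\sigma_m^2)$ noise, where $\sigma_m\ge0$. We write $e_m$ for the coordinate vectors, $\one$ for the vector of ones and $|\cdot|$ for the Euclidean norm.

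Decision makers are indexed by a compact metric space $\Lambda$, which carries a probability measure $p$ with full support. Throughout, $u_\lambda(y)$ is jointly continuous on $\Lambda\times\R^M$, non-decreasing in each coordinate of $y$, and $L$-Lipschitz in $y$ with $L$ independent of $\lambda$.

If $x^*_{n,\lambda}$ is recommended to decision maker $\lambda$ after $n$ steps, the regret is
\[
R_n(\lambda)=\max_{x\in\X}u_\lambda(f(x))-u_\lambda(f(x^*_{n,\lambda})).
\]
We ask when $\sup_\lambda R_n(\lambda)\to0$.

\section{Background}

\paragraph{Bayesian Optimization}
The algorithm uses a fixed GP prior with continuous sample paths, continuous mean $\mu_0$ and continuous matrix-valued covariance $K_0$. Let $\mu_n$, $K_n$ and $\E_n$ denote the posterior mean, covariance and expectation after $n$ steps. We consider two settings.
\begin{itemize}
\item In the \emph{Bayesian setting}, $f$ is drawn from the prior, as in \cite{source}.
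\item In the \emph{fixed setting}, there is no noise and $f-\mu_0$ is any element of the reproducing kernel Hilbert space of $K_0$.
\end{itemize}
The objectives are \emph{independent} if $K_0$ is diagonal. The prior is \emph{non-degenerate} if for each $m$ there are $x,x'\in\X$ with
\[
\Var_0\bigl(f_m(x)-f_m(x')\bigm| f_j,\ j\ne m\bigr)>0 .
\]
For independent objectives this only says that no kernel is constant. It also holds if $K_0$ is a positive definite matrix times a non-constant scalar kernel.

\paragraph{Multi-Attribute Knowledge Gradient}
The recommendation $x^*_{n,\lambda}$ maximizes
\[
U_n(x;\lambda)=\E_n[u_\lambda(f(x))].
\]
If there are several maximizers, we take the one with the largest regret. Suppose that the objectives in $S\subseteq[M]$ are to be evaluated at $x$. Put
\[
V_n(x')=K_n(x',x)_{:,S}\,\bigl(K_n(x,x)_{S,S}+\mathrm{diag}(\sigma_m^2)_{m\in S}\bigr)^{-1/2},
\]
using the pseudo-inverse if needed. Let $Z$ and $Z'$ denote standard normal vectors of the appropriate dimensions. If the standardized observation equals $z\in\R^S$, the expected utility of $x'$ becomes
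\begin{equation}\label{eq:g}
g_n(x',z)=\E\,u_\lambda\Bigl(\mu_n(x')+V_n(x')z+\bigl(K_n(x',x')-V_n(x')V_n(x')^T\bigr)^{1/2}Z'\Bigr).
\end{equation}
We suppress the dependence on $x$, $S$ and $\lambda$. Note that $\E\,g_n(x',Z)=U_n(x';\lambda)$. The knowledge gradient is
\begin{equation}\label{eq:kg}
\KG_n(x,S;\lambda)=\E\max_{x'\in\X}g_n(x',Z)-\max_{x'\in\X}U_n(x';\lambda).
\end{equation}
For linear utilities and $S=[M]$, its average over $\lambda$ is the multi-attribute knowledge gradient of \cite{makg}.

\section{C-MOKG with Nonlinear Utilities}

Following \cite{source}, the acquisition function $\alpha_n(x,m)$ is either
\begin{equation}\label{eq:acq}
\frac1{c_m}\int\KG_n(x,\{m\};\lambda)\,p(d\lambda)
\qquad\text{or}\qquad
\frac1{c_m}\KG_n(x,\{m\};\lambda_{n+1}).
\end{equation}
In the second version, the sequence $(\lambda_n)$ is independent of $f$ and the noise, and almost surely every point of $\Lambda$ is a subsequential limit. This allows independent draws from $p$, and also the Sobol' weights used in the experiments of \cite{source}. Our results apply to both versions.

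A \emph{run} starts with a finite, possibly empty, initial design. It then chooses $(x_{n+1},m_{n+1})$ measurably so that
\[
\alpha_n(x_{n+1},m_{n+1})\ge\sup\alpha_n-\eta_n,\qquad \eta_n\to0 .
\]
A \emph{coupled run} is defined in the same way with $S=[M]$ at every step. We call C-MOKG \emph{consistent for a prior} if, in the Bayesian setting, $\sup_\lambda R_n(\lambda)\to0$ almost surely for all costs, noise variances and runs.

A run is \emph{strict} if it chooses a pair with $\alpha_n>0$ whenever one exists. Exact maximization is strict, and so is attaining a fraction $1-1/(n+2)$ of the supremum. Our counterexamples hold for every strict run, so they do not rely on poor tie-breaking.

\subsection{Theoretical Results}

We begin with a standard observation: an evaluation is worthless exactly when no outcome can overturn the recommendation.

\begin{lemma}\label{lem:zero}
Let $x^*$ maximize $U_n(\cdot;\lambda)$. Then $\KG_n(x,S;\lambda)\ge0$, with equality if and only if $g_n(x',z)\le g_n(x^*,z)$ for all $x'$ and $z$. Moreover, $\KG_n(x,S;\lambda)$ is continuous in $\lambda$.
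\end{lemma}

It is therefore natural to look at how a utility responds to extreme outcomes. For a non-decreasing $\psi:\R\to\R$, define its \emph{doubling gain}
\[
G(\psi)=\min\Bigl\{\sup_{t>0}\,[\psi(2t)-\psi(t)],\ \sup_{t>0}\,[\psi(-t)-\psi(-2t)]\Bigr\}\in[0,\infty].
\]
Write $\psi_{\lambda,m}(t)=u_\lambda(te_m)$.

\begin{theorem}[Consistency]\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The objectives are independent and $\sup_\lambda G(\psi_{\lambda,m})=\infty$ for every $m$.
\item[(b)] The family contains utilities $\varphi_i(w_i\cdot y)$, $i\in[M]$, where the $w_i$ span $\R^M$ and each $\varphi_i$ is non-decreasing with $G(\varphi_i)=\infty$.
\end{enumerate}
If the prior is non-degenerate, then in every run $\mu_n\to f$ and $K_n\to0$ uniformly, and
\begin{equation}\label{eq:cons}
\sup_{\lambda\in\Lambda}R_n(\lambda)\to0 .
\end{equation}
This holds in the fixed setting, and almost surely in the Bayesian setting, where \eqref{eq:cons} also holds in mean. If all the utilities are linear, \eqref{eq:cons} does not require non-degeneracy.
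\end{theorem}

Linear utilities over the simplex satisfy (b) with $w_i=e_i$, so we recover the theorem of \cite{source} for every prior.

For the converse we consider concave utilities which satisfy a \emph{slope condition}: there are $T_0,\kappa>0$ such that
\begin{equation}\label{eq:slope}
u_\lambda(te_m)-u_\lambda(te_m-T_0\one)\ge\kappa
\qquad\text{for all }\lambda\in\Lambda,\ m\in[M],\ t\in\R .
\end{equation}
In words, a fixed loss in all objectives is always noticed, however extreme one of them is.

\begin{theorem}[Characterization for independent objectives]\label{thm:iff}
Let the utilities be concave and satisfy \eqref{eq:slope}, and suppose that for each $m$ some $u_\lambda$ depends on $y_m$. Let $\X$ have at least two points. Then C-MOKG is consistent for every non-degenerate prior on $\X$ with independent objectives if and only if
\begin{equation}\label{eq:growth}
\sup_{\lambda\in\Lambda,\ t>0}\bigl[u_\lambda(2te_m)-u_\lambda(te_m)\bigr]=\infty\qquad\text{for every }m .
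\end{equation}
If \eqref{eq:growth} fails, there is such a prior with the following property. For all costs and all positive noise variances, every strict run with empty initial design has $\inf_n\int R_n\,dp>0$ with positive probability.
\end{theorem}

To see why doubling matters, suppose that an observation raises objective $m$ by $t$ at the current recommendation and, through the covariance, by $2t$ at a competitor. If the resulting gain is bounded in $t$, a large enough initial lead survives every outcome. The algorithm then sees no value in objective $m$, even though knowing it at both points could reverse the decision.

Correlation between objectives is more restrictive. For a single decision maker, the linearity assumed in \cite{source} can be relaxed only by a change of scale.

\begin{theorem}[Characterization for correlated objectives]\label{thm:corr}
Let the family consist of one concave utility $u$ satisfying \eqref{eq:slope}. Then C-MOKG is consistent for every $\X$ and every prior if and only if $u(y)=\varphi(w\cdot y)$ for some $w\in\R^M$ and $\varphi:\R\to\R$. Otherwise it fails for a non-degenerate prior on two points.
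\end{theorem}

Finally, the threshold in Theorem~\ref{thm:iff} disappears when the objectives are evaluated together.

\begin{theorem}[Coupled evaluations]\label{thm:coupled}
If the objectives are independent and the utilities are concave, every coupled run satisfies \eqref{eq:cons}. This holds in the fixed setting, and almost surely and in mean in the Bayesian setting.
\end{theorem}

All proofs are in Appendix~\ref{app}.

\section{Examples}

Let $M\ge2$, let $\Lambda$ be a compact subset of the standard simplex, and fix a reference point $r\in\R^M$.

\paragraph{Augmented Chebyshev Utilities}
For $\rho>0$, consider the form used in \cite{knowles},
\[
u_\lambda(y)=\min_m\lambda_m(y_m-r_m)+\rho\,\lambda\cdot y .
\]
Here $G(\psi_{\lambda,m})=\infty$ whenever $\lambda_m>0$. Theorem~\ref{thm:main}(a) therefore applies, for any $\rho>0$, as soon as each objective has positive weight for some decision maker. If $\Lambda$ is the full simplex, then $u_{e_m}(y)=\min(y_m-r_m,0)+\rho y_m$, so part (b) covers correlated objectives too. By Theorem~\ref{thm:corr}, a single positive weight vector does not suffice in the correlated case.

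\paragraph{The Logarithmic Threshold}
Let $u(y)=\sum_m\psi(y_m)$, where $\psi$ is concave, increasing and Lipschitz, with $\psi(t)=(\log t)^\gamma$ for large $t$ and $\gamma>0$. Condition \eqref{eq:slope} holds with $T_0=1$ and $\kappa=\psi(0)-\psi(-1)$. Since $\psi(2t)-\psi(t)\sim\gamma(\log2)(\log t)^{\gamma-1}$, condition \eqref{eq:growth} holds exactly when $\gamma>1$.

\paragraph{Plain Chebyshev Utilities}
Now let $u_\lambda(y)=\min_m\lambda_m(y_m-r_m)$. These utilities are uniformly bounded on the positive coordinate axes, so \eqref{eq:growth} fails. If the weights are bounded away from zero, \eqref{eq:slope} holds and Theorem~\ref{thm:iff} gives a counterexample. The same is true if the minimum is smoothed by log-sum-exp. On the full simplex \eqref{eq:slope} fails, and the outcome depends on the reference point.

\begin{proposition}\label{prop:cheb}
Use plain Chebyshev utilities with $p$ uniform on the full simplex, either averaged or drawn independently. Let the objectives be independent and consider the Bayesian setting.
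\begin{enumerate}
\item[(i)] If each kernel has rank at least two, then \eqref{eq:cons} holds almost surely on the event that $\max_\X f_m<r_m$ for all $m$.
\item[(ii)] Let $\X=[0,1]$, with zero prior mean, Mat\'ern-$1/2$ kernels $e^{-|x-x'|/\ell_m}$ and no noise. Fix any $r$, any costs, and any initial design of at least three points, each evaluated on all objectives. For every strict run, the following has positive probability: the Pareto set lies in an interval which is never sampled, and $R_n(\lambda)\ge\min_m\lambda_m$ for all $\lambda$ at every step after the initial design.
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:coupled}, coupled runs are consistent for the model in (ii).

\section{Conclusion}

We have extended the consistency of C-MOKG from linear to nonlinear utilities, and shown that the growth condition is exact for concave utilities with the slope condition. In practice, the results give a new reason to keep the augmentation term in a Chebyshev scalarization: with decoupled evaluations, convergence can depend on it.

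As in \cite{source}, the analysis is asymptotic, the hyper-parameters are fixed, and the inner maximization is over all of $\X$ rather than a grid. For correlated objectives and a family of several utilities we have only a sufficient condition. A characterization in that case, and consistency for a fixed objective observed with noise, are not addressed here.

\appendix
\section{Theoretical Results}\label{app}

We first describe the limiting posterior and show that every available evaluation is worthless under it. We then prove the positive results, and finish with the counterexamples.

\subsection{Statistical Model}

Write $s^2_{n,m}(x)=K_n(x,x)_{m,m}$. For a finite linear combination $\Delta$ of values of $f$, let $\Var_n\Delta$ be its variance under $K_n$.

\begin{lemma}\label{lem:cov}
The following hold for any sequence of evaluations.
\begin{enumerate}
\item[(i)] $K_n$ converges uniformly to a continuous covariance $K_\infty$. In particular,
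\[
\delta_n:=\sup_x\tr\bigl(K_n(x,x)-K_{n+1}(x,x)\bigr)\to0 .
\]
\item[(ii)] If $a$ is a subsequential limit of the locations at which objective $m$ is evaluated, then $s_{\infty,m}(a)=0$.
\item[(iii)] Suppose that $s_{\infty,m}>0$ on all of $\X$. If $\Delta$ is a finite linear combination of values of $f_m$ with $\Var_0(\Delta\mid f_j,\,j\ne m)>0$, then $\Var_\infty\Delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The covariances depend only on which evaluations were made, so we may treat these as deterministic.

(i) Each sequence $\Var_n\Delta$ is non-increasing, so $K_n$ converges pointwise by polarization. By the Cauchy--Schwarz inequality,
\[
\bigl|K_n(x,x')_{i,j}-K_n(x'',x')_{i,j}\bigr|^2\le\Var_0\bigl(f_i(x)-f_i(x'')\bigr)\,s^2_{0,j}(x').
\]
Hence the $K_n$ are equicontinuous, and the convergence is uniform.

(ii) Suppose that objective $m$ is evaluated at $x_{n+1}$, and let $q=s^2_{n,m}(x_{n+1})$. If $q>0$, this variance drops by at least $q^2/(q+\sigma_m^2)$, which is therefore at most $\delta_n$. So $q\to0$ along these steps, and the claim follows from (i).

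(iii) By (ii) and compactness, objective $m$ is observed finitely often, and never if $\sigma_m=0$. Call these observations $y_1,\dots,y_k$. For every $n$,
\[
\Var_n\Delta\ge\Var_0\bigl(\Delta\bigm| y_1,\dots,y_k,\ f_j,\ j\ne m\bigr).
\]
If the right side were zero, then $\Delta=\sum_ib_iy_i+\Delta'$ for constants $b_i$ and some $\Delta'$ measurable with respect to $(f_j)_{j\ne m}$. Taking the covariance with the noise in $y_i$ gives $b_i=0$. This contradicts the assumption on $\Delta$. \qed
\end{proof}

We use one published result \cite[Sect.~2]{bect}, also stated in \cite[Props.~3.1 and 3.2]{stange}. Let a GP with continuous paths on a compact metric space be observed along any sequential design, with independent Gaussian noise of continuous variance. Then its conditional law after $n$ steps is given by the usual GP formulae. Its conditional law given all observations is a Gaussian measure on the continuous functions, whose mean and covariance are the almost sure uniform limits of those after $n$ steps.

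\begin{lemma}\label{lem:mean}
Fix $w\in\R^M$. In the fixed setting, and almost surely in the Bayesian setting:
\begin{enumerate}
\item[(i)] $\mu_n$ converges uniformly to a continuous function $\mu_\infty$;
\item[(ii)] $f_m(x)=\mu_{\infty,m}(x)$ for all $(x,m)$ with $s_{\infty,m}(x)=0$;
\item[(iii)] if $w^TK_\infty w$ is constant, then so is $w\cdot(f-\mu_\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the Bayesian setting, condition on $(\lambda_n)$ and apply the result above to the process $(x,m)\mapsto f_m(x)$ on $\X\times[M]$. A coupled evaluation counts as $M$ scalar ones. This gives (i). Given all observations, the values in (ii) and the increments in (iii) have zero variance. So the identities hold almost surely on a countable dense subset of the relevant set, and then everywhere on it by continuity.

In the fixed setting, $\mu_n-\mu_0$ is the orthogonal projection of $f-\mu_0$ onto an increasing sequence of subspaces. It converges in the Hilbert norm, and hence uniformly. Parts (ii) and (iii) follow from the usual interpolation bound $|\Delta(f-\mu_n)|\le\|f-\mu_0\|\,(\Var_n\Delta)^{1/2}$, where $\Delta$ is viewed as a linear functional. \qed
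\end{proof}

In the next two subsections we fix a realization for which Lemma~\ref{lem:mean} holds for the finitely many $w$ that we need. The remaining arguments there are deterministic.

\subsection{Convergence of the Knowledge Gradient to Zero}

Define $U_\infty$, $V_\infty$, $g_\infty$ and $\KG_\infty$ from $(\mu_\infty,K_\infty)$ as for finite $n$. For $n\le\infty$, the function $g_n$ is jointly continuous in $(x',z,\lambda)$. By \eqref{eq:g} and the Lipschitz property,
\begin{equation}\label{eq:coarse}
\bigl|g_n(x',z)-u_\lambda(V_n(x')z)\bigr|\le C_n:=L\sup_{x''\in\X}\Bigl(|\mu_n(x'')|+\sqrt{\tr K_0(x'',x'')}\Bigr).
\end{equation}

\begin{proof}[of Lemma~\ref{lem:zero}, for all $n\le\infty$]
Equation~\eqref{eq:kg} can be written as
\[
\KG_n(x,S;\lambda)=\E\Bigl[\max_{x'}g_n(x',Z)-g_n(x^*,Z)\Bigr].
\]
The integrand is non-negative and continuous, and $Z$ has full support. This proves the first claim. Continuity in $\lambda$ follows from \eqref{eq:kg}, \eqref{eq:coarse} and dominated convergence. \qed
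\end{proof}

\begin{proposition}\label{prop:limit}
Let $S$ be a singleton for a decoupled run, or any non-empty set of objectives for a coupled run. Let $x$ be such that $K_\infty(x,x)_{S,S}$ is invertible. Then for every $\lambda$ and every maximizer $x^*$ of $U_\infty(\cdot;\lambda)$,
\begin{equation}\label{eq:limit}
g_\infty(x',z)\le g_\infty(x^*,z)\qquad\text{for all }x'\in\X,\ z\in\R^S .
\end{equation}
\end{proposition}

\begin{proof}
First consider the evaluation actually made at step $n+1$. For it,
\[
V_n(x')V_n(x')^T=K_n(x',x')-K_{n+1}(x',x'),
\]
so $g_n(x',\cdot)$ is $L\sqrt{\delta_n}$-Lipschitz. Its mean is $U_n(x';\lambda)$, and therefore
\[
g_n(x',z)\le U_n(x';\lambda)+L\sqrt{\delta_n}\,\E|z-Z'| .
\]
Thus the knowledge gradient of this evaluation is at most $L\sqrt{2M\delta_n}$, for every $\lambda$. Since $\delta_n\to0$ and $\eta_n\to0$, we obtain $\sup\alpha_n\to0$.

Now take $x$ and $S$ as in the statement. For a coupled run, the conditional Jensen inequality gives $\KG_n(x,S;\lambda)\le\KG_n(x,[M];\lambda)$. So in all cases, depending on the version of \eqref{eq:acq},
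\begin{equation}\label{eq:either}
\int\KG_n(x,S;\lambda)\,p(d\lambda)\to0\qquad\text{or}\qquad\KG_n(x,S;\lambda_{n+1})\to0 .
\end{equation}
Invertibility gives $V_n\to V_\infty$ uniformly. The square root is uniformly continuous on bounded sets of positive semi-definite matrices. Hence there are $\epsilon_n\to0$ with $|g_n(x',z)-g_\infty(x',z)|\le\epsilon_n(1+|z|)$ for all $x'$, $z$ and $\lambda$. It follows that $\KG_n(x,S;\cdot)\to\KG_\infty(x,S;\cdot)$ uniformly on $\Lambda$.

The limit is continuous and non-negative. In the first case of \eqref{eq:either}, it vanishes because $p$ has full support. In the second, it vanishes because every $\lambda$ is a subsequential limit of $(\lambda_n)$. Lemma~\ref{lem:zero} now gives \eqref{eq:limit}. \qed
\end{proof}

\subsection{Convergence to Optimal Recommendations}

The next lemma takes the place of linearity.

\begin{lemma}\label{lem:scalar}
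For $0<\delta\le\beta$ there is an integer $N$ with the following property. Let $\psi$ be non-decreasing and let $b,b'\in[-\beta,\beta]$ satisfy $|b-b'|\ge\delta$. If $\psi(bz)-\psi(b'z)\le C$ for all $z\in\R$, then $G(\psi)\le NC$.
\end{lemma}

\begin{proof}
Put $\theta=1-\delta/(2\beta)$ and choose $N$ with $\theta^N\le1/2$. Changing the signs of $b$, $b'$ and $z$ if necessary, assume that $b>b'$.

If $b>0$, then $b'\le\theta b$, so $\psi(t)-\psi(\theta t)\le C$ for all $t>0$. Telescoping gives $\psi(2t)-\psi(t)\le\psi(2t)-\psi(2\theta^Nt)\le NC$.

If $b\le0$, then $b'<0$ and $b\ge\theta b'$, so $\psi(-\theta t)-\psi(-t)\le C$ for all $t>0$. Telescoping gives $\psi(-t)-\psi(-2t)\le NC$. \qed
\end{proof}

\begin{lemma}\label{lem:argmax}
Suppose that, for every $\lambda$, each maximizer of $U_\infty(\cdot;\lambda)$ maximizes $u_\lambda\circ f$. Then $\sup_\lambda R_n(\lambda)\to0$. In particular, this holds if $K_\infty=0$.
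\end{lemma}

\begin{proof}
Otherwise, compactness gives $\epsilon>0$, indices $n_k\to\infty$ and $\lambda^{(k)}\to\lambda$ with $R_{n_k}(\lambda^{(k)})\ge\epsilon$ and $x^*_{n_k,\lambda^{(k)}}\to x^*$. Since $U_n\to U_\infty$ uniformly on $\X\times\Lambda$ and the limit is continuous, $x^*$ maximizes $U_\infty(\cdot;\lambda)$. By continuity its regret is at least $\epsilon$, a contradiction. If $K_\infty=0$, then $\mu_\infty=f$ by Lemma~\ref{lem:mean}(ii), so $U_\infty(\cdot;\lambda)=u_\lambda\circ f$. \qed
\end{proof}

We have $R_n(\lambda)\le2L\max_\X|f|$, and this bound is integrable by Fernique's theorem. Almost sure convergence in \eqref{eq:cons} therefore always implies convergence in mean.

\begin{proof}[of Theorem~\ref{thm:main}]
We first show that, for every $x$ and $m$, the column $K_\infty(x',x)e_m$ does not depend on $x'$. If $s_{\infty,m}(x)=0$, the column is zero. Otherwise it is a positive multiple of $v(x'):=V_\infty(x')$, computed with $S=\{m\}$. For each $\lambda$ choose a maximizer $x^*_\lambda$ of $U_\infty(\cdot;\lambda)$. By \eqref{eq:coarse} and \eqref{eq:limit},
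\begin{equation}\label{eq:key}
u_\lambda(zv(x'))-u_\lambda(zv(x^*_\lambda))\le2C_\infty\qquad\text{for all }\lambda\in\Lambda,\ x'\in\X,\ z\in\R .
\end{equation}

In case (a), $v=b\,e_m$ for a continuous real function $b$. Suppose that $b$ is not constant, and put $\delta=(\max b-\min b)/2$ and $\beta=\max|b|$. For every $\lambda$ there is an $x'$ with $|b(x')-b(x^*_\lambda)|\ge\delta$. Lemma~\ref{lem:scalar} gives $G(\psi_{\lambda,m})\le2NC_\infty$ for all $\lambda$, contrary to (a).

In case (b), apply \eqref{eq:key} to the utility $\varphi_i(w_i\cdot y)$. Lemma~\ref{lem:scalar} shows that $w_i\cdot v$ is constant. Since the $w_i$ span $\R^M$, so is $v$.

Thus $K_\infty$ does not depend on its first argument. As $K_\infty(x',x)=K_\infty(x,x')^T$, it is a constant matrix. By Lemma~\ref{lem:mean}(iii), $f-\mu_\infty$ is a constant vector. For linear utilities, $U_\infty(\cdot;\lambda)$ and $u_\lambda\circ f$ then differ by a constant, and Lemma~\ref{lem:argmax} applies.

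Now let the prior be non-degenerate. Since $K_\infty$ is constant, every increment $f_m(x)-f_m(x')$ has zero limiting variance. By Lemma~\ref{lem:cov}(iii), $s_{\infty,m}$ must vanish somewhere, and hence everywhere. So $K_\infty=0$, and Lemmas~\ref{lem:mean} and~\ref{lem:argmax} finish the proof. \qed
\end{proof}

We will repeatedly use the following fact. If $u_\lambda$ is concave and depends on $y_m$, then
\begin{equation}\label{eq:down}
u_\lambda(-te_m)\to-\infty\qquad\text{as }t\to\infty .
\end{equation}
Indeed, on some line parallel to $e_m$ the utility is concave, non-decreasing and non-constant, so it is unbounded below. The Lipschitz property transfers this to the axis.

\begin{proof}[of Theorem~\ref{thm:coupled}]
Let $a$ be a subsequential limit of the design. By Lemma~\ref{lem:cov}(ii), $K_\infty(a,a)=0$. Fix $\lambda$ and a maximizer $x^*$ of $U_\infty(\cdot;\lambda)$. Put $S(x)=\{m:s_{\infty,m}(x)>0\}$. Since $K_\infty$ is diagonal, Proposition~\ref{prop:limit} applies to $(x,S(x))$ whenever $S(x)\ne\emptyset$. For this evaluation, $V_\infty(x)\one$ is positive on $S(x)$ and zero elsewhere.

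Suppose that $u_\lambda$ depends on a coordinate in $S(x^*)$, and take $x=x^*$. By monotonicity, \eqref{eq:coarse} and \eqref{eq:down}, $g_\infty(x^*,-t\one)\to-\infty$. But $g_\infty(a,\cdot)$ is constant, which contradicts \eqref{eq:limit}. So $u_\lambda$ depends only on coordinates which have zero variance at $x^*$. By Lemma~\ref{lem:mean}(ii), for any evaluation and any $z$,
\[
g_\infty(x^*,z)=U_\infty(x^*;\lambda)=u_\lambda(f(x^*)).
\]

Now take any $x$. If $S(x)=\emptyset$, then $u_\lambda(f(x))=U_\infty(x;\lambda)\le u_\lambda(f(x^*))$. Otherwise consider the evaluation $(x,S(x))$, and put $x'=x$ and $z=t\one$ in \eqref{eq:g}. As $t\to\infty$, the argument of $u_\lambda$ increases to $+\infty$ on $S(x)$, and it agrees with $f(x)$ in the other coordinates. Monotone convergence and \eqref{eq:limit} give
\[
u_\lambda(f(x))\le\lim_{t\to\infty}g_\infty(x,t\one)\le u_\lambda(f(x^*)).
\]
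Lemma~\ref{lem:argmax} applies. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:cheb}(i)]
By Lemma~\ref{lem:argmax}, it suffices to show that $s:=s_{\infty,m}$ vanishes for each $m$. Take $\lambda=e_m$, so that $u_\lambda(y)=-(r_m-y_m)_+$. Let $x^*$ maximize $U_\infty(\cdot;\lambda)$. All evaluations below are of objective $m$.

Suppose first that $s(x^*)=0$. Then $g_\infty(x^*,z)=f_m(x^*)-r_m<0$ for every evaluation. If $s(x)>0$ for some $x$, evaluating at $x$ gives $g_\infty(x,z)\to0$ as $z\to\infty$, contrary to \eqref{eq:limit}. So $s=0$.

It remains to exclude $s(x^*)>0$. In that case, evaluating at $x^*$ gives $g_\infty(x^*,z)\to-\infty$ as $z\to-\infty$. By \eqref{eq:limit}, no $g_\infty(a,\cdot)$ is constant, so $s>0$ everywhere. By Lemma~\ref{lem:cov}(iii), the limiting kernel of $f_m$ has rank at least two. Hence there is an $x$ for which $f_m(x)$ and $f_m(x^*)$ are not perfectly correlated under $K_\infty$.

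Evaluate at $x$, and let $\chi(x')$ be the correlation between $f_m(x')$ and the observation. Then $|\chi(x^*)|<\chi(x)\le1$. In \eqref{eq:g}, coordinate $m$ has mean $\mu_{\infty,m}(x')+s(x')\chi(x')z$ and variance $s(x')^2(1-\chi(x')^2)$. The Gaussian tail asymptotics therefore give
\[
\lim_{z\to\infty}\frac{\log(-g_\infty(x',z))}{z^2}=-\frac{\chi(x')_+^2}{2(1-\chi(x')^2)},
\]
where the right side is $-\infty$ if $\chi(x')=1$. So $g_\infty(x,z)>g_\infty(x^*,z)$ for large $z$, again contrary to \eqref{eq:limit}. \qed
\end{proof}

\subsection{Characterizations and Counterexamples}

\begin{proof}[of Theorem~\ref{thm:iff}]
For concave $\psi$ we have $\psi(-t)-\psi(-2t)\ge\psi(2t)-\psi(t)$. So \eqref{eq:growth} is the condition of Theorem~\ref{thm:main}(a), and it is sufficient. Conversely, suppose that the supremum in \eqref{eq:growth} equals $\Gamma<\infty$ for some $m$.

\medskip\noindent\emph{Step 1: the prior.}
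Take distinct $a,b\in\X$ and put $\tau(x)=\min(1,|x-a|/|b-a|)$. For a constant $T\ge T_0$ to be chosen, let
\[
f(x)=(1-\tau(x))A+\tau(x)B .
\]
The pairs $(A_j,B_j)$ are Gaussian and independent over $j$. For $j\ne m$, the variables $A_j\sim\mathcal N(-T,1)$ and $B_j\sim\mathcal N(-2T,1)$ are independent. For objective $m$,
\[
A_m=\xi+\zeta-T,\qquad B_m=\xi+2\zeta-2T,
\]
where $\xi$ and $\zeta$ are independent standard normal variables. This prior is non-degenerate and has independent objectives. The vector $Y=2A-B$ is centered, $Y_m=\xi$, and
\[
f(x)=Y+(1+\tau(x))(B-A).
\]
Let $W=\sum_{j\ne m}(|A_j+T|+|Y_j|)$ and $\omega=2\E W$. Note that $\omega$ does not depend on $T$. By Doob's maximal inequality, the event $E=\{\E_nW\le\omega\text{ for all }n\}$ has probability at least $1/2$. Call step $n$ \emph{quiet} if $\E_nW\le\omega$ and objective $m$ has not yet been evaluated.

\medskip\noindent\emph{Step 2: at a quiet step, objective $m$ is worthless.}
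Consider evaluating $f_m$ at $x$, and let $\E'$ denote expectation given the data and this observation. The observation has covariance $1$ with $\xi$ and covariance $h:=2+\tau(x)\in[2,3]$ with $\xi+\zeta$. Hence $\E'Y_m=t$ and $\E'A_m=ht-T$ for some real $t$ determined by the outcome. The conditional variances are at most $1$ and $2$, and the other objectives are unaffected. By the Lipschitz property,
\[
\E'u_\lambda(A)-\E'u_\lambda(Y)\le u_\lambda(hte_m-T\one)-u_\lambda(te_m)+L(\omega+3).
\]
Concavity and \eqref{eq:slope} give $u_\lambda(hte_m-T\one)\le u_\lambda(hte_m)-\kappa T/T_0$. Also $u_\lambda(hte_m)-u_\lambda(te_m)\le2\Gamma$. This follows from $h\le4$ when $t>0$, and from monotonicity when $t\le0$. Fix $T$ so large that
\[
\kappa T/T_0>2\Gamma+L(\omega+3).
\]
Then the concave function $s\mapsto\E'u_\lambda(Y+s(B-A))$ is smaller at $s=1$ than at $s=0$. It is therefore strictly decreasing on $[1,2]$. So $a$ is the unique best point after every outcome and, by averaging, also before the observation. By Lemma~\ref{lem:zero}, $\KG_n(x,\{m\};\lambda)=0$ for all $x$ and $\lambda$.

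\medskip\noindent\emph{Step 3: at a quiet step, another objective has positive value.}
Every $u_\lambda$ depends on some $y_j$ with $j\ne m$. Otherwise \eqref{eq:slope} would give $\psi_{\lambda,m}(t)-\psi_{\lambda,m}(t-T_0)\ge\kappa$ for all $t$, and so $\Gamma=\infty$.

The posterior precision of $(A_j,B_j)$ is the identity plus a sum of matrices $\sigma_j^{-2}(1-\tau,\tau)^T(1-\tau,\tau)$ with $\tau\in[0,1]$. Its off-diagonal entry is non-negative, so $\Var_nA_j>0\ge\Cov_n(A_j,B_j)$. Evaluate $f_j$ at $a$ and let $z\to-\infty$. By \eqref{eq:coarse} and \eqref{eq:down}, $g_n(a,z)\to-\infty$, while $g_n(b,z)$ stays bounded below. Lemma~\ref{lem:zero} gives $\KG_n(a,\{j\};\lambda)>0$. By continuity in $\lambda$, its average under $p$ is positive too. Thus a strict run, in either version, does not choose objective $m$ at a quiet step.

\medskip\noindent\emph{Step 4: the recommendation can be wrong.}
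By induction, on $E$ every step is quiet and $a$ is always recommended. Let $\nu=\inf\{n:m_{n+1}=m\}$. By Step 3,
\[
E=\{\E_nW\le\omega\text{ for all finite }n\le\nu\}.
\]
This event is determined by the objectives $j\ne m$, the noise and the weights. These variables are jointly independent of $(A_m,B_m)$. Choose $H$ so that
\[
E'=E\cap\{|A_j|,|B_j|\le H\text{ for all }j\ne m\}
\]
has positive probability.

Let $u_{\lambda_0}$ depend on $y_m$. By \eqref{eq:down}, there is an $H'$ such that $E'$, $A_m\in[-H'-1,-H']$ and $B_m\in[0,1]$ together imply $u_{\lambda_0}(B)-u_{\lambda_0}(A)\ge2$. This joint event has positive probability, since $(A_m,B_m)$ has a positive density. On it, $A$ and $B$ lie in a fixed compact set. So $R_n(\lambda)\ge1$ for all $n$ and all $\lambda$ in a fixed neighborhood of $\lambda_0$, which has positive $p$-measure. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:corr}]
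Suppose that $u(y)=\varphi(w\cdot y)$. By \eqref{eq:slope}, $u$ is not constant. Its supergradients are non-negative vectors parallel to $w$, so we may take $w\ge0$ and $\varphi$ concave and non-decreasing. Applying \eqref{eq:slope} to an $m$ with $w_m>0$ gives $\varphi(t)-\varphi(t-T_0\,w\cdot\one)\ge\kappa$ for all $t$. Hence $G(\varphi)=\infty$ and, by concavity, $\varphi$ is strictly increasing.

By \eqref{eq:key}, which holds for any family of utilities, and Lemma~\ref{lem:scalar}, $w^TK_\infty(x',x)$ does not depend on $x'$. By symmetry $w^TK_\infty w$ is constant, so $U_\infty$ is a strictly increasing function of $w\cdot\mu_\infty$. By Lemma~\ref{lem:mean}(iii), its maximizers also maximize $w\cdot f$. Lemma~\ref{lem:argmax} gives consistency.

Now suppose that $u$ is not of this form. Then it has two linearly independent supergradients $q,q'\ge0$, possibly at different points. Indeed, if all supergradients were multiples of one vector $w$, then $u$ would be constant in the directions orthogonal to $w$. So there is a constant $c$ with
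\[
u(y)\le c+\min(q\cdot y,\ q'\cdot y)\qquad\text{for all }y .
\]
Choose $d\in\R^M$ with no zero coordinate and with $q\cdot d>0>q'\cdot d$. For small $\epsilon>0$, every column $v$ of $\Sigma=dd^T+\epsilon I$ satisfies $(q\cdot v)(q'\cdot v)<0$.

Let $\X=\{a,b\}$, with $f(a)\sim\mathcal N(0,I)$ and $f(b)\sim\mathcal N(-T\one,\Sigma)$ independent. This prior is non-degenerate. Take positive noise variances and any strict run with empty initial design. A first evaluation at $b$ moves the mean of $f(b)$ along a column of $\Sigma$, and leaves the law of $f(a)$ unchanged. Whatever the outcome, one of the two linear forms does not increase. By Jensen's inequality,
\[
g_n(b,z)\le c-T\min(q\cdot\one,\ q'\cdot\one)=:-H_T\qquad\text{for all }z,
\]
and $H_T\to\infty$ as $T\to\infty$.

Let $E=\{\E_n|u(f(a))|<H_T\text{ for all }n\}$. On $E$, as long as $b$ has not been evaluated, $a$ is the unique recommendation and every evaluation at $b$ is worthless. Evaluating at $a$ an objective on which $u$ depends has positive value, by \eqref{eq:coarse}, \eqref{eq:down} and Lemma~\ref{lem:zero}. So on $E$ the point $b$ is never evaluated. As in Step 4 above, $E$ and $f(a)$ are jointly independent of $f(b)$.

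By Doob's inequality, $E$ has probability at least $1-\E|u(f(a))|/H_T$. By \eqref{eq:down}, the event $\{u(f(a))<u(0)\}$ has a positive probability, which does not depend on $T$. For large $T$, the intersection of these two events with $\{f(b)\ge0\}$ therefore has positive probability. On it, the regret is a positive constant. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:cheb}(ii)]
Let $a<b<b'$ be the three smallest initial points and let $J=(b,b')$. Each $f_m$ is an Ornstein--Uhlenbeck process. By the Markov property, for $x\in J$,
\[
f_m(x)=\frac{\sinh((b'-x)/\ell_m)\,f_m(b)+\sinh((x-b)/\ell_m)\,f_m(b')}{\sinh((b'-b)/\ell_m)}+\beta_m(x).
\]
The bridges $\beta_m$ are centered, independent of each other and of $f$ outside $J$, and have positive variance on $J$. Call the first term $\bar f_m(x)$. Its two coefficients are positive and their sum is bounded away from zero. So the event
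\[
E=\{f_m(a)>r_m\text{ and }\bar f_m<r_m\text{ on }J,\text{ for all }m\}
\]
has positive probability. Work on $E$, at a step after the initial design at which $J$ has not been sampled.

Evaluating $f_m$ in $J$ does not change the posterior outside $J$. For $x'\in J$ and any $j\ne m$,
\[
g_n(x',z)\le\lambda_j(\bar f_j(x')-r_j)\le0\le u_\lambda(f(a)).
\]
So every evaluation in $J$ is worthless, for every $\lambda$. If all weights are positive, the last inequality is strict, and the recommendation lies outside $J$.

We next show that some evaluation has positive value. Only finitely many points $x$ have been evaluated on all objectives. For $p$-almost every $\lambda$, all weights are positive and, at each such point with $f(x)>r$, the numbers $\lambda_m(f_m(x)-r_m)$ are distinct. Fix such a $\lambda$, with recommendation $x^*$.
\begin{itemize}
\item Suppose that some $f_m(x^*)$ has not been evaluated. Evaluating it gives $g_n(x^*,z)\to-\infty$ as $z\to-\infty$, while $g_n(a,\cdot)$ is constant.
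\item Otherwise $f(x^*)$ is known, and $f(x^*)>r$ because $u_\lambda(f(x^*))\ge u_\lambda(f(a))>0$. A unique index $m$ attains the minimum in $u_\lambda(f(x^*))$. Evaluate $f_m$ at a new point $x$. As $z\to\infty$,
\[
g_n(x,z)\to\E_n\min_{j\ne m}\lambda_j(f_j(x)-r_j).
\]
By continuity, for $x$ close to $x^*$ this exceeds $u_\lambda(f(x^*))=g_n(x^*,z)$.
\end{itemize}
In both cases Lemma~\ref{lem:zero} gives a positive knowledge gradient at $\lambda$, and hence also a positive average under $p$. By induction, almost surely on $E$, a strict run never samples $J$.

Finally, let $x_0$ be the midpoint of $J$. Given $f$ outside $J$, there is a positive probability that $f_m(x_0)>1+\max_{\X\setminus J}f_m$ for all $m$. On the intersection of this event with $E$, the point $x_0$ dominates every point outside $J$, and $R_n(\lambda)\ge\min_m\lambda_m$. \qed
\end{proof}

\end{document}
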